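# A Short Convergence Proof for the Spectral Projected Gradient Method with Inexact Restoration and Safeguarded Backtracking

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the global convergence theorem of Gomes-Ruggiero, Martínez and Santos for the spectral projected gradient method with inexact restoration. The assumptions are theirs: a compact convex domain and Lipschitz continuous derivatives. Their proof uses a decrease of the objective at every trial point, which their algorithm does not enforce. We show that the theorem is false as printed, and we enforce a weaker decrease by a safeguard that never acts when the objective is convex. One lower bound on the predicted reduction and one telescoping sum then show that, if restoration never fails, the infeasibilities and the squared norms of the tangent directions are summable. A limit point is a KKT point if it satisfies the CPLD condition and the domain is polyhedral near it.

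**Key words:** Inexact restoration, spectral projected gradients, global convergence, iteration complexity.

## 1 Introduction

The steplength of Barzilai and Borwein [3] leads, on convex sets, to the Spectral Projected Gradient method of Birgin, Martínez and Raydan [7]. Gomes-Ruggiero, Martínez and Santos [12] carried that method over to the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad C(x)\le 0,\ \ x\in\Omega, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $C:\mathbb R^n\to\mathbb R^m$ are continuously differentiable, possibly nonconvex, and $\Omega$ is closed and convex.

Their algorithm follows the inexact restoration scheme of Martínez and Pilotta [13], with the nonmonotone penalty parameter of [11]. An iteration first reduces the infeasibility $h$. It then searches along a projected gradient direction $d^k$ until the actual reduction of a merit function is at least a fixed fraction of a predicted one.

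The main theorem of [12] assumes that $\Omega$ is compact, that the derivatives are Lipschitz continuous and that restoration never fails. It asserts that the algorithm is well defined, that $h(x^k)\to0$ and that $\liminf\|d^k\|=0$ (Theorem 3.3, Corollary 3.5 and Theorem 3.9). The KKT conditions are then derived under the constant positive linear dependence condition, or CPLD (Theorem 3.11). The route to Theorem 3.9 consists of nine statements, three of them imported from [13], and ends with a long argument by contradiction. Our numbering and comments refer to the version of [12] dated September 17, 2007.

Two corrections to these statements are needed.

- The proofs in [12] assume that every trial point decreases $f$ sufficiently, but the algorithm checks only the first. As printed, it can cycle between two nonstationary points or backtrack forever. We check a weaker decrease at each trial point. Runs that have the property assumed in [12] are unchanged, and so are all runs with convex $f$.
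- The KKT argument in [12] has no multipliers for $\Omega$, and its conclusion can fail on a curved boundary. We prove it wherever $\Omega$ is locally polyhedral. This includes all interior points and all points of a polytope.

With these corrections we prove the whole theorem, in the stronger form

$$\sum_k h(x^k)<\infty,\qquad \sum_k\|d^k\|^2<\infty .$$

The simplest earlier analysis of inexact restoration that we know is that of Fischer and Friedlander [10]. It concerns a redesigned method, with a nonincreasing penalty parameter and a different acceptance test. They show that this parameter is eventually constant and that the steps are bounded below. They then sum the merit function to control infeasibility, and sum the objective to control the directions. Later developments include complexity bounds [8], stronger optimality conditions [2] and a general merit function framework [6]. Bellavia, Krejić and Morini [4] keep the comparison of actual and predicted reductions for finite-sum problems, and treat feasible and infeasible iterates separately.

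Our proof rests on the fact that, at every trial step $t$, the predicted reduction dominates fixed multiples of both $h(x^k)$ and $t\|d^k\|^2$. This one inequality shows that short steps are accepted, and it lets a single sum control feasibility and optimality together. We need no second sum, no stabilization of the penalty parameter, no distinction between feasible and infeasible iterates, and no contradiction hypothesis.

The ingredients have precedents. The lower bound on the penalty parameter is the idea of [10]. Bounding the predicted reduction by its tangential part is a device from trust-region SQP theory, used for instance by Byrd, Gilbert and Nocedal [9]. Lemma 3.1 contains standard estimates, as in [12, 13], and the final passage to KKT points is the usual one [12, 14]. Our contribution is the short way of combining them, together with the counterexamples.

Section 2 states the algorithm. Section 3 contains the proof, Section 4 the counterexamples, and Section 5 closing comments.

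**Notation.** Let $C_j^+=\max\{C_j,0\}$ and $h(x)=|C^+(x)|$, where $|\cdot|$ is a norm on $\mathbb R^m$ such that $0\le v\le w$ implies $|v|\le|w|$. The norm $\|\cdot\|$ is Euclidean. Another norm on $\mathbb R^n$, as allowed in [12], would change only the constants.

## 2 Main Algorithm

The following is Algorithm 2.1 of [12], except for the italicized clause in Step 7.

**Algorithm 2.1.** The data are $x^0\in\Omega$, $\theta_{-1}\in(0,1)$, $r\in[0,1)$, $\beta,\xi>0$, $0<\eta_{\min}<\eta_{\max}$, $\sigma\in(0,0.1/\eta_{\max}]$, tolerances $\varepsilon_{feas},\varepsilon_{opt}\ge0$, and a summable sequence $\omega_k\ge0$. Iteration $k=0,1,\dots$ proceeds as follows.

**Step 1.** Find $y^k\in\Omega$ with

$$h(y^k)\le r\,h(x^k),\qquad \|y^k-x^k\|\le\beta\,h(x^k). \tag{2}$$

If this cannot be done, stop with a restoration failure.

**Step 2.** Set $\theta\leftarrow\min\{1,\ \min\{\theta_{-1},\dots,\theta_{k-1}\}+\omega_k\}$.

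**Step 3.** Let

$$\pi_k=\{z\in\Omega \mid C_j(y^k)+\langle\nabla C_j(y^k),z-y^k\rangle\le C_j^+(y^k)\ \text{ for all } j \text{ with } C_j(y^k)\ge-\xi\}.$$

**Step 4.** Choose $\eta_k\in[\eta_{\min},\eta_{\max}]$ and set $d^k=P_k(y^k-\eta_k\nabla f(y^k))-y^k$, where $P_k$ is the orthogonal projection onto $\pi_k$. Stop if $h(y^k)<\varepsilon_{feas}$ and $\|d^k\|<\varepsilon_{opt}$.

**Step 5.** Set $t\leftarrow1$. As long as

$$f(y^k+td^k)\le f(y^k)+0.1\,t\langle\nabla f(y^k),d^k\rangle \tag{3}$$

fails, replace $t$ by a number in $[0.1t,0.9t]$.

**Step 6.** For the trial point $z=y^k+td^k$, define

$$p(\vartheta)=\vartheta\,[f(x^k)-f(z)]+(1-\vartheta)[h(x^k)-h(y^k)].$$

Replace $\theta$ by the largest $\vartheta\in[0,\theta]$ such that

$$p(\vartheta)\ge\tfrac12[h(x^k)-h(y^k)]. \tag{4}$$

**Step 7.** Let $\mathbf{Pred}=p(\theta)$ and $\mathbf{Ared}=\theta[f(x^k)-f(z)]+(1-\theta)[h(x^k)-h(z)]$. If

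$$\mathbf{Ared}\ge0.1\,\mathbf{Pred}, \tag{5}$$

complete the iteration with $x^{k+1}=z$, and denote the current values by $t_k$, $\theta_k$, $\mathbf{Pred}_k$ and $\mathbf{Ared}_k$. Otherwise halve $t$, *keep halving it as long as*

$$f(y^k+td^k)\le f(y^k)-\sigma t\|d^k\|^2 \tag{6}$$

*fails*, and return to Step 6.

### 2.1 Some remarks and elementary properties

Zero tolerances switch off the stopping test. Any $\eta_k$ in the given interval and any $y^k$ satisfying (2) are allowed. The spectral parameter and the repeated tangent steps of [12, Sections 2.2 and 2.3] are therefore covered. The largest $\vartheta$ in Step 6 exists because (4) is an affine inequality that holds at $\vartheta=0$.

The set $\pi_k$ is closed and convex and contains $y^k$. Hence $y^k+td^k\in\pi_k$ for $t\in[0,1]$. The variational inequality of the projection, tested at $y^k$, reads $\langle\eta_k\nabla f(y^k)+d^k,d^k\rangle\le0$. Thus

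$$\|d^k\|^2\le-\eta_{\max}\langle\nabla f(y^k),d^k\rangle. \tag{7}$$

Since $\sigma\le0.1/\eta_{\max}$, it follows that (3) implies (6). So every trial point of Step 6 satisfies (6).

### 2.2 The role of the safeguard

Theorem 3.2 of [12] establishes $f(z)\le f(y^k)-c_2\|d^k\|^2$, with a constant $c_2>0$, for the first trial point of each iteration. Theorem 3.3 and Lemma 3.6 of [12] then use it for all trial points. Since $t\le1$, that inequality implies (6) whenever $\sigma\le c_2$. Every run of the original algorithm for which this use is justified is therefore a run of Algorithm 2.1 with a small $\sigma$.

If $f$ is convex, then (3) at one step implies (3) at all shorter steps, and the two algorithms coincide. This applies to the hard-spheres problems of [12], whose objective is linear.

## 3 Theoretical results

We work under the assumptions of [12].

**A1.** $\Omega$ is compact and convex.

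**A2.** The Jacobian of $C$ is Lipschitz continuous on $\Omega$.

**A3.** $\nabla f$ is Lipschitz continuous on $\Omega$.

They provide $M>0$ such that, for each $\varphi\in\{f,C_1,\dots,C_m\}$ and all $y,z\in\Omega$,

$$\|\nabla\varphi(y)\|\le M,\qquad \varphi(z)\le\varphi(y)+\langle\nabla\varphi(y),z-y\rangle+M\|z-y\|^2. \tag{8}$$

### 3.1 The algorithm is well defined

In this subsection we fix an iteration and write $x,y,d$ for $x^k,y^k,d^k$. All constants are independent of $k$.

**Lemma 3.1.** *Let $t\in[0,1]$ and $z=y+td$. Then (3) holds if $t\le0.9/(M\eta_{\max})$. Moreover, for every $t\in[0,1]$,*

$$h(z)\le h(y)+Lt^2\|d\|^2,\qquad\text{where } L=\Big(M+\frac{M^2}{4\xi}\Big)\,|(1,\dots,1)|.$$

*Proof.* By (8) and (7), $f(z)-f(y)\le t(1-M\eta_{\max}t)\langle\nabla f(y),d\rangle$. The inner product is nonpositive, so the first claim follows.

If $C_j(y)\ge-\xi$, the linearization $C_j(y)+t\langle\nabla C_j(y),d\rangle$ is at most $C_j^+(y)$, because $z\in\pi_k$. Otherwise it is at most $-\xi+Mt\|d\|\le M^2t^2\|d\|^2/(4\xi)$. Hence (8) gives

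$$C_j^+(z)\le C_j^+(y)+\Big(M+\frac{M^2}{4\xi}\Big)t^2\|d\|^2\quad\text{for all } j.$$

Monotonicity of $|\cdot|$ and the triangle inequality finish the proof. $\square$

The next lemma is the central estimate. Put

$$\gamma=1+\frac{M\beta}{1-r},\qquad \bar\theta=\min\Big\{\theta_{-1},\frac1{2\gamma}\Big\},\qquad c=\frac{\sigma\bar\theta}{1+2\gamma}.$$

**Lemma 3.2.** *Every time Step 7 is reached,*

$$\mathbf{Pred}\ge\frac{1-r}{2}\,h(x)\qquad\text{and}\qquad \mathbf{Pred}\ge c\,t\|d\|^2. \tag{9}$$

*Proof.* Let $a=h(x)-h(y)$ and $b=f(y)-f(z)$. By (2) and (6), $a\ge(1-r)h(x)\ge0$ and $b\ge\sigma t\|d\|^2\ge0$. By (4), $\mathbf{Pred}\ge a/2$, which gives the first bound.

By (2) and (8), $f(y)-f(x)\le M\beta h(x)\le(\gamma-1)a$. Therefore

$$p(\vartheta)\ge\vartheta b+(1-\gamma\vartheta)a\qquad\text{for all }\vartheta\in[0,1]. \tag{10}$$

In particular $\bar\theta$ satisfies (4), so Step 6 preserves the inequality $\theta\ge\bar\theta$. Step 2 produces $\theta\ge\bar\theta$ whenever $\theta_{-1},\dots,\theta_{k-1}\ge\bar\theta$. By induction, $\bar\theta\le\theta\le1$ throughout the run. Now (10) at $\vartheta=\theta$ yields

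$$\bar\theta\sigma t\|d\|^2\le\theta b\le\mathbf{Pred}+\gamma a\le(1+2\gamma)\,\mathbf{Pred}.\qquad\square$$

**Theorem 3.3.** *Under A1–A3, every iteration of Algorithm 2.1 that reaches Step 5 is completed after finitely many reductions of $t$, and $t_k\ge\tau/10$, where*

$$\tau=\min\Big\{1,\ \frac{0.9}{M\eta_{\max}},\ \frac{0.9\,c}{L}\Big\}.$$

*Proof.* A step $t\le\tau$ satisfies (3) by Lemma 3.1, and hence (6). It also satisfies (5), because Lemmas 3.1 and 3.2 give

$$\mathbf{Pred}-\mathbf{Ared}=(1-\theta)[h(z)-h(y)]\le Lt^2\|d\|^2\le0.9\,c\,t\|d\|^2\le0.9\,\mathbf{Pred}.$$

Such a step is thus never reduced. Both claims follow, since $t$ starts at $1$ and each reduction multiplies it by a factor in $[0.1,0.9]$. $\square$

### 3.2 Convergence to feasibility

Sums involving the iterates run over the completed iterations, whether finitely or infinitely many. Define

$$u=f-h-\min_\Omega(f-h),\qquad B=\max_\Omega u,\qquad S=h(x^0)+B\Big(1+\sum_{k=0}^\infty\omega_k\Big).$$

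**Theorem 3.4.** *Under A1–A3, Algorithm 2.1 satisfies*

$$\sum_k\mathbf{Pred}_k\le10S\qquad\text{and}\qquad\sum_kh(x^k)\le\frac{20S}{1-r}.$$

*Proof.* Let $\psi_k=h(x^k)+\theta_{k-1}u(x^k)\ge0$. Steps 2 and 6 give $\theta_k\le\theta_{k-1}+\omega_k$, and $0\le u\le B$ on $\Omega$. Hence

$$0.1\,\mathbf{Pred}_k\le\mathbf{Ared}_k=\psi_k-\psi_{k+1}+(\theta_k-\theta_{k-1})u(x^k)\le\psi_k-\psi_{k+1}+B\omega_k.$$

Summing and using $\psi_0\le h(x^0)+B$ proves the first claim. The second follows from the first bound in (9). $\square$

### 3.3 Convergence to optimality

The same sum gives the main result.

**Theorem 3.5.** *Under A1–A3, Algorithm 2.1 satisfies*

$$\sum_k\|d^k\|^2\le\frac{100S}{c\tau}.$$

*In an infinite run, therefore, $h(x^k)\to0$ and $d^k\to0$. If both tolerances are positive, the algorithm stops, at Step 4 or by a restoration failure, after at most*

$$\frac{20S}{(1-r)\,\varepsilon_{feas}}+\frac{100S}{c\tau\,\varepsilon_{opt}^2}$$

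*completed iterations.*

*Proof.* By (9) and Theorem 3.3, $\|d^k\|^2\le10\,\mathbf{Pred}_k/(c\tau)$, so Theorem 3.4 gives the bound on the sum. A completed iteration has $h(x^k)\ge h(y^k)\ge\varepsilon_{feas}$ or $\|d^k\|\ge\varepsilon_{opt}$. The bounds on $\sum h(x^k)$ and $\sum\|d^k\|^2$ limit the number of iterations of each kind. $\square$

### 3.4 Properties of the limit points

Suppose that, near a feasible point $x^*$, the set $\Omega$ is described by affine inequalities $C_j(x)\le0$, $j=m+1,\dots,q$. At an interior point none are needed, and $q=m$. Let $I(x^*)=\{j\le q\mid C_j(x^*)=0\}$.

The point $x^*$ satisfies *CPLD* [1, 14] if the following holds for each $I\subset I(x^*)$: whenever a nontrivial nonnegative combination of $\{\nabla C_j(x^*)\}_{j\in I}$ vanishes, the family $\{\nabla C_j(y)\}_{j\in I}$ is linearly dependent for all $y$ near $x^*$. It is a *KKT point* if $-\nabla f(x^*)$ is a nonnegative combination of $\{\nabla C_j(x^*)\}_{j\in I(x^*)}$.

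We use two textbook facts [5]. A local minimizer of a smooth function under finitely many affine inequalities is a KKT point of that problem. A nonnegative combination of finitely many vectors is also a nonnegative combination of a linearly independent subfamily (Carathéodory).

**Theorem 3.6.** *Under A1–A3, every limit point $x^*$ of an infinite run of Algorithm 2.1 is feasible. If $\Omega$ is described near $x^*$ by finitely many affine inequalities and $x^*$ satisfies CPLD, then $x^*$ is a KKT point of (1).*

*Proof.* Feasibility follows from $h(x^k)\to0$. Pass to a subsequence with $x^k\to x^*$. By (2) and Theorem 3.5, $y^k\to x^*$ and $d^k\to0$.

For large $k$, the point $y^k+d^k$ is a local minimizer of $\frac12\|z-y^k+\eta_k\nabla f(y^k)\|^2$ under affine inequalities. An inequality with $C_j(x^*)<0$ is eventually absent or inactive, since $C_j(y^k)+\langle\nabla C_j(y^k),d^k\rangle\to C_j(x^*)$. The two facts above then give

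$$\nabla f(y^k)+\frac{d^k}{\eta_k}+\sum_{j\in I_k}\mu_j^k\nabla C_j(y^k)=0,$$

where $\mu^k\ge0$, $I_k\subset I(x^*)$, and the gradients in the sum are linearly independent.

Along a further subsequence, $I_k$ is a fixed set $I$, and $(1,\mu^k)/(1+\sum_j\mu_j^k)$ converges to a nonzero vector $(\lambda_0,\lambda)\ge0$. Since $\eta_k\ge\eta_{\min}$, we obtain

$$\lambda_0\nabla f(x^*)+\sum_{j\in I}\lambda_j\nabla C_j(x^*)=0.$$

If $\lambda_0$ were zero, CPLD would make $\{\nabla C_j(y^k)\}_{j\in I}$ dependent for large $k$. So $\lambda_0>0$, and we divide by it. $\square$

## 4 Counterexamples

The first two examples concern the algorithm of [12], without the safeguard (6). In both, $n=m=1$, $|\cdot|$ is the absolute value, and

$$\Omega=[-4,4],\quad f(x)=4x^2-x^4,\quad x^0=1,\quad\theta_{-1}=0.1,\quad\omega_k=0,\quad[\eta_{\min},\eta_{\max}]=[1,2].$$

Assumptions A1–A3 hold, $f(1)=3$ and $f'(1)=4$. The point $x^0$ will be feasible, so (2) forces $y^0=1$.

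**Example 4.1 (a cycle).** Let $C(x)=x^2-4$ and $\eta_k=1$. For every $\xi$ we have $-3\in\pi_0$, so $d^0=-4$. The first trial point is $-3$, where $f=-45$ and $h=5$. It satisfies (3) and leaves $\theta=0.1$. It is rejected, since $\mathbf{Pred}=4.8$ and $\mathbf{Ared}=0.3$.

The next trial point is $-1$, where $f=3$ and $h=0$. Again $\theta=0.1$, and now $\mathbf{Ared}=\mathbf{Pred}=0$, so the point is accepted. By symmetry, $x^k=(-1)^k$ and $\|d^k\|=4$ for all $k$. This contradicts Theorem 3.9 of [12] as printed.

The choice $\eta_k=1$ agrees with the spectral rule of [12]. For $k\ge1$, the quotient $(x^k-x^{k-1})/(f'(x^k)-f'(x^{k-1}))$ equals $1/4$ and is raised to $\eta_{\min}$.

**Example 4.2 (endless backtracking).** Let $C(x)=(x-1)^2$ and $\eta_0=5/4$. Then $\pi_0=\Omega$ and $d^0=-5$. The trial point $-4$ satisfies (3) and is rejected, with $\mathbf{Pred}=19.5$ and $\mathbf{Ared}=-3$.

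At the next trial point, $f(-3/2)=63/16>3$, so Step 6 sets $\theta=0$. From then on $\mathbf{Pred}=0$ and $\mathbf{Ared}=-25t^2<0$, and no step is accepted. This contradicts Theorem 3.3 of [12] as printed.

The last example shows that the condition on $\Omega$ in Theorem 3.6 cannot simply be dropped.

**Example 4.3 (a curved domain).** Let $\Omega=\{x\in\mathbb R^2\mid\|x\|^2-1\le0\}$, $C(x)=1-\|x\|^2$, $f(x)=x_2$ and $x^0=(1,0)$, with zero tolerances. Then $\pi_k=\{x^0\}$, $d^k=0$ and $x^k=x^0$ for all $k$.

The two constraint gradients $\pm2x$ are nonzero and opposite near $x^0$, so CPLD holds. However, $\nabla f(x^0)=(0,1)$ is not in their span at $x^0$. Thus $x^0$ is not a KKT point.

## 5 Final remarks

The simplification comes from using (9) twice. Within an iteration, its term linear in $t$ absorbs the quadratic loss of feasibility. Across iterations, it turns one bound on $\sum\mathbf{Pred}_k$ into both convergence statements. As a by-product, the subsequence in [12] is replaced by the whole sequence, and we obtain an iteration bound of the order that Bueno and Martínez [8] established for another inexact restoration method.

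The safeguard is needed only for the second inequality in (9). Theorem 3.4 therefore also holds for the unmodified algorithm. So does Theorem 3.6, for limits of subsequences along which $d^k\to0$, which is the setting of Theorem 3.11 in [12]. Examples 4.1 and 4.2 show that the remaining two theorems do not extend to the unmodified algorithm for general nonconvex $f$.
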